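# Exact Bayes Risk for the Boundaries of Many Random Blocks in a Noisy Matrix: A Reduction to One-Dimensional Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the change-points of a block wise constant matrix observed in white noise. The row and column change-points are independent renewal processes with hazard rates of the order of the inverse block length, the block means are i.i.d. and centered, and the number of blocks diverges at an arbitrary rate. For Gaussian means and noise, we compute the limiting Bayes risk in the critical scaling, at all but countably many signal strengths. It equals the risk of a one-dimensional block diagonal problem whose signal to noise ratio solves a scalar equation. We then give an algorithm that alternates dynamic programming on rows and columns and, for a fixed accuracy, runs in linear time in probability. We compute its risk for sub-Gaussian means and noise, when their variances and the law of the block lengths are known. It comes arbitrarily close to the Gaussian Bayes risk at every signal strength outside a compact interval. Inside this interval it is suboptimal for some laws. For geometric lengths, it loses at most a factor $2^{1/4}$ in signal amplitude.

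## 1 Introduction

HiC experiments record the contacts between pairs of genomic loci in a large matrix. This matrix shows rectangular blocks, whose boundaries delimit interacting regions of the chromosome [11]. A chromosome has hundreds of such regions and the entries are noisy. It is thus natural to ask how accurately the boundaries can be located when the blocks are numerous and individually too weak to be seen, and whether this accuracy can be reached quickly.

For one-dimensional data, dynamic programming computes the least-squares segmentation [4]. Under a renewal prior it also computes the exact posterior distribution [2, 13], and hence the Bayes estimator. For vector-valued series, minimax detection rates are known [22], as are sharp constants for testing a single change [25]. For matrices, dynamic programming applies to the block diagonal model of Lévy-Leduc et al. [17], which has a single segmentation and no structure away from the diagonal; see also [8].

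The general model, with one segmentation for the rows, another for the columns and a free mean in each block, was studied by Brault, Chiquet and Lévy-Leduc [7]. They observed that the Markov property behind dynamic programming is lost, and proposed a Lasso instead. Their consistency result assumes that the right number of change-points is selected, and that the shortest block length times the smallest squared jump is much larger than $\log n$. Denoising bounds for this type of estimator were obtained in [12, 21]. We know of no result giving the exact optimal error for the boundaries in this model.

Our goal is to obtain such a result when the segmentations and the means are random. We show that, with many blocks, the general model reduces to the block diagonal one. For Gaussian data, the Bayes risk is that of a block diagonal problem with an effective signal to noise ratio $\gamma^\star$ (Theorem 1). The columns act on the rows only through this number. This holds for $K$ blocks per side with any $1\ll K\le n$, on the scale where the signal to noise ratio of a whole block is of order $K^{-1/2}$. The reduction also yields a linear-time algorithm (Theorem 7). When the scalar equation for $\gamma^\star$ has a single solution, this algorithm approximates the two-dimensional posterior probabilities to any accuracy (Corollary 8).

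Our formula has the form found for rank-one matrix estimation in [9, 16, 19]. Its proof uses the Hamilton–Jacobi viewpoint of Mourrat [20] and the adaptive path of Barbier and Macris [1]. Those works treat an additive signal, and [15] treats channels acting independently on the entries. Here the segmentations enter through a covariance whose rank is of order $K^2$, and each block may contain arbitrarily many entries. Lemma 3 bridges this difference. The algorithm is a form of message passing [3]. It replaces the usual correction term by a self-avoiding recursion, as in [10], but run on a bounded number of folds.

Section 2 describes the model and gives the Bayes risk. Section 3 presents the algorithm, and Section 4 examines when it is optimal. The proofs are in Appendix A.

## 2 Statistical framework

### 2.1 Statistical modeling

We observe the $n\times n$ matrix
$$Y=U+E,$$
where $U_{ij}=\mu_{k,l}$ if row $i$ lies in the $k$th row block and column $j$ lies in the $l$th column block. A change-point is the first index of a block. We write $n=K\Delta$, where the integer $\Delta$ is the scale of the block lengths. Limits are taken as $K\to\infty$. Both $\Delta$ and the distributions below may vary with $K$.

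Let $P_{ij}=1$ if rows $i$ and $j$ belong to the same block, and $P_{ij}=0$ otherwise. Set $X=P/\Delta$, and define $X'$ in the same way for the columns. We write $A\cdot B$ and $\|A\|$ for the Frobenius inner product and norm. The risk of an estimator of the row segmentation is
$$\mathcal R(\widehat X)=K^{-1}\,\mathbb E\|\widehat X-X\|^2 .$$
When $\widehat X$ is itself a segmentation, this is the expected number of ordered pairs of rows wrongly joined or separated, divided by $n\Delta$. Everything we say about rows also holds for columns.

We compare this problem with the *block diagonal model*
$$S=\sqrt\gamma\,X+Z,\tag{1}$$
where $Z$ has i.i.d. standard Gaussian entries. If $\pi$ is the law of $X$, the posterior in (1) is proportional to $\pi(z)\exp(\sqrt\gamma\,S\cdot z-\gamma\|z\|^2/2)$. The exponent is a sum over the blocks of $z$. Under a renewal prior, this posterior is therefore computed by forward and backward recursions [13]. Define
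$$Q_n(\gamma)=K^{-1}\,\mathbb E\big\|\mathbb E[X\mid S]\big\|^2,\qquad Q_n(\infty)=K^{-1}\,\mathbb E\|X\|^2 .$$

### 2.2 Theoretical results

Fix $\beta\ge1$ and $\kappa>0$. We use the following assumptions.

**(A1)** The row and column change-points are the restrictions of two independent copies of a stationary renewal process on $\mathbb Z$. Its block length $\ell$ satisfies
$$\frac1{\beta\Delta}\le\mathbb P(\ell=a\mid \ell\ge a)\le\frac\beta\Delta\qquad\text{whenever }\mathbb P(\ell\ge a)>0 .$$

**(A2)** The arrays $(\mu_{k,l}/\tau)$ and $(E_{ij})$ are i.i.d., independent of each other and of the change-points. Their entries $\xi$ are centered, have unit variance, and satisfy $\mathbb Ee^{s\xi}\le e^{\beta s^2}$ for all $s$. Moreover,
$$\Delta^2\tau^2=\epsilon,\qquad\text{where }\epsilon=\sqrt{2\kappa/K}.$$

**(A3)** $Q_n(\gamma)$ converges to a limit $Q(\gamma)$ for every $\gamma\in[0,\infty]$.

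Assumption (A3) only serves to name a limit. By Lemma 2 below, it always holds along subsequences. It also holds when $\Delta$ and the law of $\ell$ are fixed, and for geometric lengths of mean $\Delta\to\infty$.

The limiting Bayes risk of Model (1) is $m(\gamma)=Q(\infty)-Q(\gamma)$. Let
$$\Phi_\kappa(\gamma)=\int_0^\gamma Q(s)\,ds-\frac{\gamma^2}{2\kappa},\qquad\gamma\ge0 .$$
Every maximizer of $\Phi_\kappa$ solves
$$\gamma=\kappa\,Q(\gamma).\tag{2}$$

**Theorem 1.** *Assume (A1)–(A3), with Gaussian means and noise. Then the mutual information satisfies*
$$K^{-1}I(X,X';Y)\to\tfrac\kappa2\,Q(\infty)^2-\max\Phi_\kappa .$$
*For all but countably many $\kappa$, the function $\Phi_\kappa$ has a unique maximizer $\gamma^\star$. For these $\kappa$,*
$$\inf_{\widehat X}\mathcal R(\widehat X)\to m(\gamma^\star).$$

The proof relies on four lemmas. The first one concerns Model (1). For an integer $L$, let $Q_n^L$ be defined as $Q_n$, but for a window of $L\Delta$ consecutive indices, that is, with $K$ replaced by $L$.

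**Lemma 2.** *Under (A1), there are constants $c,C>0$ depending only on $\beta$ such that:*

1. *$c\le Q_n\le C$ and $0\le Q_n'\le C$;*
2. *$Q_n'(\gamma)\le C\gamma^{-2}\log^4\gamma$ for $\gamma\ge2$;*
3. *$|Q_n-Q_n^L|\le C/L+CL/K$ on $[0,\infty]$.*

The other lemmas concern an enriched Gaussian experiment. We replace $\kappa$ by a variable $t\ge0$, and observe $Y$ together with $\sqrt{h_1}X+Z$ and $\sqrt{h_2}X'+Z'$, where the noises are independent. Let $\mathcal Z$ be the likelihood ratio of these data against pure standard Gaussian noise. For a posterior draw $(\tilde X,\tilde X')$, set
$$\omega=X\cdot\tilde X/K,\qquad\omega'=X'\cdot\tilde X'/K .$$
When $h_1=h_2=h$, we write $F_n(t,h)=K^{-1}\mathbb E\log\mathcal Z$ and $r_n(t,h)=\mathbb E\omega$. The next three lemmas assume (A1) and are uniform for $t,h_1,h_2$ in bounded sets.

**Lemma 3.** *We have $\partial_hF_n=r_n$ and $\partial_tF_n=\frac12\mathbb E[\omega\omega']+O(K^{-1/2}\log^2K)$.*

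**Lemma 4.** *We have $\operatorname{Var}(\log\mathcal Z)=O(K^{7/4})$.*

**Lemma 5.** *For every $H>0$, we have $\int_0^H\mathbb E|\omega-r_n(t,h)|\,dh\to0$.*

*Remark.* The scaling in (A2) is the critical one. By (2) and Lemma 2, $m(\gamma^\star)$ tends to the no-data risk $m(0)$ as $\kappa\to0$, and to $0$ as $\kappa\to\infty$. Yet the signal to noise ratio $\Delta^2\tau^2$ of a whole block vanishes. The information comes from the many blocks lying along each boundary.

## 3 Implementation

Let $v$ be an estimate of $X'$ that does not use the rows under consideration. The matrix $YvY^\top$ then compares these rows along the estimated column blocks. After normalization, it behaves like Model (1) with
$$\gamma=\frac\kappa K\,\frac{(v\cdot X')^2}{\|v\|^2}.$$
We can thus update the rows by dynamic programming and then exchange the roles of rows and columns.

The algorithm has four integer parameters: the depth $T$, the number of folds $V>T$, the window length $L$ and the number of draws $M\ge2$. Cut the rows into $V$ consecutive folds, separated by gaps of $\Delta\lceil\sqrt K\rceil$ indices. Each fold consists of $(1+o(1))K/(VL)$ windows of $L\Delta$ consecutive indices. Cut the columns likewise. For a window $W$, let $Y_W$ be the corresponding rows of $Y$, let $X_W$ be the restriction of $X$ to $W\times W$, and let $\pi_L$ be the law of $X_W$.

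> **Algorithm 1.** The routine $\mathrm{Update}(k,a,\mathcal D)$ takes a level $k$, a fold $a$ and a set $\mathcal D$ of discarded folds. We describe it for a row fold; for a column fold, transpose $Y$.
>
> If $k=0$, set $\nu_W=\pi_L$ for each window $W$ of $a$. If $k\ge1$:
>
> 1. For each of the first $V-T$ column folds $c\notin\mathcal D$, call $\mathrm{Update}(k-1,c,\mathcal D\cup\{a\})$.
> 2. Assemble the $j$th draws returned by these calls into an $n\times n$ block diagonal matrix $v^j$, equal to zero elsewhere. Set $v=M^{-1}\sum_jv^j$ and $\widehat\gamma=\kappa(v^1\cdot v^2)^2/(K\|v\|^2)$.
> 3. For each window $W$ of $a$, set
> $$\widehat S_W=\frac{Y_WvY_W^\top}{\sqrt2\,\|v\|},\qquad \nu_W(z)\propto\pi_L(z)\exp\Big(\sqrt{\widehat\gamma}\,\widehat S_W\cdot z-\frac{\widehat\gamma}2\|z\|^2\Big).$$
>
> Return $M$ independent draws $z_W^1,\dots,z_W^M$ from each $\nu_W$, and its mean $\widehat X_W$.
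>
> **Output.** Run $\mathrm{Update}(T,a,\emptyset)$ for every row fold $a$. Assemble the $\widehat X_W$ into a matrix $\widehat X$, equal to zero elsewhere.

The following lemma tracks the recursion.

**Lemma 6.** *Assume (A1) and (A2), and suppose that $Q_n^L\to Q^L$ on $[0,\infty]$. Define $\gamma_0=0$ and*
$$\gamma_{k+1}=\kappa\Big(1-\frac TV\Big)\frac{q_k^2}{q_k+(Q^L(\infty)-q_k)/M},\qquad q_k=Q^L(\gamma_k).$$
*In every call at level $k$, the averages over the windows of $z^1_W\cdot X_W$, $z^1_W\cdot z^2_W$, $\widehat X_W\cdot X_W$ and $\|\widehat X_W\|^2$ converge in probability to $Lq_k$. The average of $\|z^1_W\|^2$ converges in probability to $LQ^L(\infty)$.*

Let $\gamma^-=\gamma^-(\kappa)$ be the smallest solution of (2).

**Theorem 7.** *Assume (A1)–(A3) and let $\delta>0$. There are parameters $T,V,L,M$, which depend neither on $n$ nor on the laws of the standardized means and noise, such that Algorithm 1 uses $O_{\mathbb P}(n^2)$ arithmetic operations and*
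$$\limsup\big|\mathcal R(\widehat X)-m(\gamma^-)\big|\le\delta .$$

*Remark.* The algorithm uses $\kappa$, the noise variance and the law of $\ell$. It does not require computing $Q$. The constant in its running time is of order $V^{T+1}$ times a function of $L$ and $M$, and we have not tried to reduce it.

## 4 Optimality of the algorithm

Theorems 1 and 7 select two solutions of the same equation. When these coincide, the algorithm is optimal.

**Corollary 8.** *Assume (A1)–(A3), and suppose that $\gamma^-$ is the unique maximizer of $\Phi_\kappa$. For Gaussian means and noise, the estimator of Theorem 7 satisfies*
$$\limsup K^{-1}\,\mathbb E\big\|\widehat X-\mathbb E[X\mid Y]\big\|^2\le\delta .$$
*Moreover, $m(\gamma^-)$ is the limiting minimax risk over all the laws of means and noise allowed by (A2).*

For fixed $\Delta$, this has a direct meaning for detection, since $1-P_{i-1,i}$ indicates a change-point at $i$. The algorithm recovers the posterior probabilities of the change-points with mean squared error at most $\Delta\delta+o(1)$. Thresholding them is thus nearly Bayes optimal for any given costs of false positives and false negatives.

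The next result describes when the hypothesis of Corollary 8 holds.

**Proposition 9.** *Assume (A1) and (A3).*

1. *There are $0<\kappa_1<\kappa_2<\infty$, depending only on $\beta$, such that (2) has a unique solution for every $\kappa\notin[\kappa_1,\kappa_2]$.*
2. *For geometric lengths, $\gamma^-(2\kappa)$ is at least as large as every maximizer of $\Phi_\kappa$. If, in addition, $\Delta=1$ and the fixed change-point probability $\rho$ is close enough to $1$, then (2) has a unique solution for every $\kappa$.*
3. *There are a fixed law satisfying (A1) and an interval of values of $\kappa$ on which $\gamma^-$ does not maximize $\Phi_\kappa$.*

Since $\kappa$ is proportional to $\tau^4$, the second item says that, for geometric lengths, the algorithm at amplitude $2^{1/4}\tau$ does at least as well in the limit as any estimator at amplitude $\tau$. The third item shows that the exceptional interval cannot be removed in general.

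## 5 Conclusion

For many blocks with renewal boundaries and independent Gaussian means, the Bayes risk of two-dimensional segmentation is that of a block diagonal problem. Alternating dynamic programming approaches this risk in linear time whenever (2) has a unique solution, and its own limiting risk is the same for all sub-Gaussian laws. We have not decided whether (2) has a unique solution at every $\kappa$ for all geometric laws. Nor do we know whether another efficient method can reach the Bayes risk in the example of Proposition 9.

## Appendix A: Proofs

We write $\langle\cdot\rangle$ for posterior expectation. Given the data, the signal and the posterior draws are i.i.d. We use this fact freely, together with three classical results.

**(F1)** [14, 18] Let $\xi$ be a random vector with finitely many values. Observe $s\xi+\mathcal B_s$ for $s\ge0$, along with other data, where $\mathcal B$ is an independent Brownian motion. Let $\widehat\xi_s$, $\Gamma_s$ and $\mathcal Z_s$ be the posterior mean, posterior covariance and likelihood ratio at time $s$. For a Brownian motion $\tilde{\mathcal B}$ of the data filtration,
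$$d\widehat\xi_s=\Gamma_s\,d\tilde{\mathcal B}_s,\qquad d\log\mathcal Z_s=\tfrac12\|\widehat\xi_s\|^2ds+\widehat\xi_s\cdot d\tilde{\mathcal B}_s .$$
Hence $\partial_s\mathbb E\|\widehat\xi_s\|^2=\mathbb E\|\Gamma_s\|^2$ and $\partial_s\mathbb E\log\mathcal Z_s=\frac12\mathbb E\|\widehat\xi_s\|^2$. The experiment at time $s$ is equivalent to observing $\sqrt s\,\xi+Z$.

**(F2)** [6] A smooth function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. A function $f$ of independent inputs satisfies $\operatorname{Var}f\le\sum_c\mathbb E(f-f^{(c)})_+^2$, where $f^{(c)}$ is obtained by resampling input $c$.

**(F3)** [24] If $\xi$ has independent entries as in (A2), then
$$\mathbb E\exp\{s(\xi^\top A\xi-\operatorname{tr}A)\}\le\exp(Cs^2\|A\|^2)\qquad\text{for }|s|\le c/\|A\|_{\rm op}.$$
In particular, each $L^k$ norm of $\xi^\top A\xi-\operatorname{tr}A$ is $O(\|A\|)$.

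We construct the renewal process from i.i.d. uniform variables $(\zeta_i)_{i\in\mathbb Z}$: the index $i$ is a change-point when $\zeta_i$ is below the current hazard rate. Put $p=1/(\beta\Delta)$. An index with $\zeta_i\le p$ is a change-point whatever the past, and we call it *forced*. Every change-point satisfies $\zeta_i\le\beta/\Delta$.

Let $(\Lambda-1)\Delta$ be the length of the longest run of unforced rows or columns. Then $\|X\|_{\rm op}\le\Lambda$ and $\|X'\|_{\rm op}\le\Lambda$. Also, $\|X\|^2/K$ is the average over $i$ of the length of the block containing $i$, divided by $\Delta$. Since runs of unforced indices have geometric tails, for every $k$,
$$\mathbb EP_{ij}\le(1-p)^{|i-j|},\qquad\mathbb E(\|X\|^2/K)^k\le C_k,\qquad\mathbb E\Lambda^k\le C_k\log^k(2K).\tag{3}$$

### A.1 Proofs of statistical results

**Proof of Lemma 2.** The upper bound on $Q_n$ follows from (3). The lower bound follows from $\mathbb EP_{ij}\ge1-\beta|i-j|/\Delta$.

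*A contraction inequality.* We adapt the comparison of a Doeblin kernel with an erasure channel [23]. Let $A_u$ be the length of the current block up to index $u$; this is a Markov chain. Fix $l$, and let $\mathcal S_u$ be generated by the entries of $S$ in $[l,u]^2$. For a pair $e=(i,j)$ with $l\le i\le j\le u$, set
$$J_u=\mathbb E\big(\mathbb E[P_e\mid\mathcal S_u,A_u]-\mathbb E[P_e\mid\mathcal S_u]\big)^2 .$$
The entries added at step $u+1$ depend on the segmentation only through $A_{u+1}$. Hence
$$J_{u+1}\le\mathbb E\big(\mathbb E[P_e\mid\mathcal S_u,A_{u+1}]-\mathbb E[P_e\mid\mathcal S_u]\big)^2 .$$
The right side can only increase if we also reveal whether $u+1$ is forced, and reveal $A_u$ when it is not. Forcing has probability $p$ and is independent of the past. Thus $J_{u+1}\le(1-p)J_u$. Since $J_j\le\mathbb EP_e$, we obtain
$$J_u\le(1-p)^{u-i}.$$
Given $(\mathcal S_u,A_u)$, the variable $P_e$ is independent of the later entries. Therefore
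$$\mathbb E\big(\mathbb E[P_e\mid\mathcal S_n]-\mathbb E[P_e\mid\mathcal S_u]\big)^2\le J_u,\qquad\mathbb E\operatorname{Var}\big(\mathbb E[P_e\mid\mathcal S_n,A_u]\,\big|\,\mathcal S_n\big)\le J_u.\tag{4}$$

*Item 1.* Take $l=1$, and let $f=(i',u)$ with $i'\le u$. Since $P_f$ is a function of $A_u$, the second bound in (4) gives $\mathbb E\operatorname{Cov}(P_e,P_f\mid S)^2\le(1-p)^{u-i}$. The same expectation is at most $\mathbb EP_f\le(1-p)^{u-i'}$. Consequently, for any two pairs,
$$\mathbb E\operatorname{Cov}(P_e,P_f\mid S)^2\le(1-p)^{d},\tag{5}$$
where $d$ is the diameter of the four indices. By (F1),
$$Q_n'=\frac1{K\Delta^4}\sum_{e,f}\mathbb E\operatorname{Cov}(P_e,P_f\mid S)^2 .$$
At most $12n(d+1)^2$ quadruples have diameter $d$. Hence $Q_n'\le Cnp^{-3}/(K\Delta^4)\le C$.

*Item 2.* Let $L=\lceil3\beta\log\gamma\rceil$. By (5), the terms with $d>L\Delta$ contribute $O(\gamma^{-2})$ to $Q_n'$. Every other quadruple lies in one of $K$ intervals $W$ of length at most $2L\Delta$. The squared norm of a covariance matrix is at most its squared trace. So the contribution of $W$ to $KQ_n'$ is at most $\mathbb E\|\check z-X_W\|^4$, for any estimator $\check z$.

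We use penalized least squares, as in [5]. Take a grid of $W$ with mesh $\lceil\Delta/\gamma\rceil$. It has at most $G=2L\gamma+1$ points. Among the segmentations $z$ with change-points on this grid, let $\check z$ minimize
$$\|S_W-\sqrt\gamma z\|^2+4N(z)\log G,$$
where $N(z)$ is the number of change-points. Put $b(z)=\sqrt\gamma(z-X_W)$ and
$$\Xi=\max_z\big\{2Z\cdot b(z)-\tfrac12\|b(z)\|^2-4N(z)\log G\big\}.$$
Then $\mathbb Ee^{\Xi/4}\le\sum_zG^{-N(z)}\le e$.

Round the $N_0$ true change-points of $W$ down to the grid, and call the result $z_0$. Each moves by at most $\Delta/\gamma$, so $\|b(z_0)\|^2\le4LN_0$. By the definition of $\check z$,
$$\tfrac12\|b(\check z)\|^2\le\Xi_++\|b(z_0)\|^2+2|Z\cdot b(z_0)|+4N_0\log G .$$
The count $N_0$ is dominated by a binomial variable of mean $O(L)$, and $\log G=O(L)$. The right side thus has $L^2$ norm $O(L^2)$. This gives $\mathbb E\|\check z-X_W\|^4\le CL^4\gamma^{-2}$, as required.

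*Item 3.* Tile $\{1,\dots,n\}$ by windows of $L\Delta$ indices, with a remainder shorter than a window. By (3), the pairs lying in no window contribute $O(1/L+L/K)$ to $Q_n$.

For a pair $(i,j)$ in a window $[l,u]$, we enlarge the data first from $[l,u]^2$ to $[l,n]^2$, and then to $[1,n]^2$. By (4) and the reversibility of the renewal process, the second moment of the posterior mean of $P_{ij}$ increases by at most $(1-p)^{u-i}+(1-p)^{j-l}$. Summing over the pairs and dividing by $\Delta^2$ gives $O(1)$ per window. ∎

We can now justify the comments on (A3). Item 1 gives convergence along subsequences. By item 3, it suffices for (A3) that each $Q_n^L$ converge. This is immediate for a fixed law. For geometric lengths of mean $\Delta\to\infty$, view $P$ on a window as a step function on $[0,L]^2$, observed in white noise. Under a coupling, it converges in $L^2$ to the corresponding function for a Poisson process. The signals have norm at most $L$, and moving a signal by $d$ changes the law of the observation by at most $\sqrt\gamma\,d$ in total variation. Hence $Q_n^L$ converges.

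**Proof of Lemma 3.** The first identity follows from (F1) and the symmetry between rows and columns.

For the second, let $\epsilon=\sqrt{2t/K}$, $y=\operatorname{Vec}(Y)$ and $R=X'\otimes X$. Given the segmentations, $y$ is centered Gaussian with covariance $I+\epsilon R$. Put $G=I-(I+\epsilon R)^{-1}$. Then
$$\nabla_y\log\mathcal Z=\langle G\rangle y,\qquad\nabla_y^2\log\mathcal Z=\langle G\rangle+\Sigma,$$
where $\Sigma$ is the posterior covariance of $Gy$. The explicit derivative $\partial_\epsilon\log\mathcal Z$ has mean zero, so the heat equation gives
$$\partial_\epsilon\mathbb E\log\mathcal Z=\tfrac12\mathbb E\operatorname{tr}(R\,\nabla^2_y\log\mathcal Z)=\tfrac12\mathbb E\operatorname{tr}\big(\langle R\rangle\langle G\rangle\big)+\tfrac12\mathbb E\operatorname{tr}\big(\langle R\rangle\Sigma\big).$$
We have $0\preceq\epsilon R-G\preceq\epsilon^2R^2$ and $G(I+\epsilon R)G\preceq\epsilon^2R^2$. The latter inequality implies
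$$\mathbb E\|Gy\|^4\le3\epsilon^4\,\mathbb E\|R\|^4\le C\epsilon^4K^4.\tag{6}$$
By the Cauchy–Schwarz inequality, (3) and (6),
$$\Big|\partial_\epsilon\mathbb E\log\mathcal Z-\frac\epsilon2\mathbb E\|\langle R\rangle\|^2\Big|\le\mathbb E\Big[\langle\|R\|_{\rm op}\rangle\,\big\langle\epsilon^2\|R\|^2+\|Gy\|^2\big\rangle\Big]\le C\epsilon^2K^2\log^2K .$$
It remains to use $\mathbb E\|\langle R\rangle\|^2=K^2\,\mathbb E[\omega\omega']$ and $dt=K\epsilon\,d\epsilon$. ∎

**Proof of Lemma 4.** Attach an independent standard Gaussian variable $g_{ij}$ to each cell. Define the mean of a block as $\tau$ times the variable in its top left cell. In each direction, group the uniforms $\zeta_1,\dots,\zeta_n$ into $K$ chunks of length $\Delta$, and let $(\zeta_i)_{i\le0}$ form one more chunk. Write $\widehat u=\langle G\rangle y$. By (6), $\mathbb E\|\widehat u\|^4\le CK^2$.

First fix the chunks. The gradients of $\log\mathcal Z$ with respect to $E$, $g$, $Z$ and $Z'$ have squared norms
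$$\|\widehat u\|^2,\qquad\epsilon\,\widehat u^\top R\widehat u,\qquad h_1\|\langle X\rangle\|^2,\qquad h_2\|\langle X'\rangle\|^2 .$$
By (F2) and (3), the expected conditional variance is $O(K)$.

It remains to bound the variance of the conditional mean. By (F2) and Jensen's inequality, it is at most $\sum_c\mathbb E(\log\mathcal Z-\log\mathcal Z^{(c)})_+^2$, where chunk $c$ is resampled and the Gaussian variables are kept.

Consider a row chunk; column chunks are treated in the same way. Resampling changes $U$ and $X$ only in the interval $I_c$ of rows between the forced indices that surround the chunk. We have $|I_c|\le3\Lambda\Delta$, and each row lies in $O(\Lambda)$ such intervals. The function $\log\mathcal Z$ is convex in the data, being the logarithm of a sum of exponentials of convex functions. Hence
$$\log\mathcal Z-\log\mathcal Z^{(c)}\le\widehat u\cdot(U-U^{(c)})+h_1\langle X\rangle\cdot(X-X^{(c)}).$$
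The last term is $O(\Lambda^2)$, because all the entries involved lie in $[0,1/\Delta]$. For the first term,
$$\sum_c\big(\widehat u\cdot(U-U^{(c)})\big)^2\le C\Lambda\|\widehat u\|^2\max_c\|U-U^{(c)}\|^2 .$$
Given all the uniforms, the $L^8$ norm of $\|U-U^{(c)}\|^2$ is $O(\Lambda\Delta n\tau^2)=O(\Lambda\sqrt K)$. The maximum over $c$ therefore has $L^8$ norm $O(K^{5/8}\log K)$. Hölder's inequality bounds the variance by $CK^{13/8}\log^2K$. ∎

**Proof of Lemma 5.** Fix $t$ and write $r(h)=r_n(t,h)$. Keep $h_2=h$, and let $h_1=s$ vary as in (F1). Denote the posterior mean and covariance of $X$ by $\widehat X_s$ and $\Gamma_s$. The quantity $\mathbb E\|\langle X\rangle\|^2$ is nondecreasing in both $h_1$ and $h_2$. Thus, for $h\le s\le h+\eta$,
$$\mathbb E\|\widehat X_s-\widehat X_h\|^2\le K\big(r(h+\eta)-r(h)\big),\qquad\mathbb E\|\Gamma_h\|^2\le Kr'(h).\tag{7}$$

Write
$$K\omega-\|\widehat X_h\|^2=(X-\widehat X_h)\cdot\tilde X+\widehat X_h\cdot(\tilde X-\widehat X_h).$$
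Given the data, each term on the right has second moment at most $\|\Gamma_h\|\langle\|X\|^2\rangle$. By (7),
$$\mathbb E\big|\omega-\|\widehat X_h\|^2/K\big|\le C\big(r'(h)/K\big)^{1/4}.$$

Next, for $\eta\le1$, (F1) gives
$$\frac2{\eta K}\big(\log\mathcal Z_{h+\eta}-\log\mathcal Z_h\big)=\frac1{\eta K}\int_h^{h+\eta}\|\widehat X_s\|^2ds+\frac2{\eta K}\int_h^{h+\eta}\widehat X_s\cdot d\tilde{\mathcal B}_s .$$
By Lemma 4, the left side has standard deviation $O(K^{-1/8}/\eta)$. The last term has $L^2$ norm $O((\eta K)^{-1/2})$. By (7), the first term on the right is within $C\sqrt{r(h+\eta)-r(h)}$ of $\|\widehat X_h\|^2/K$ in $L^1$. Since $\mathbb E\|\widehat X_h\|^2/K=r(h)$, we obtain
$$\mathbb E|\omega-r(h)|\le C\Big[\big(r'(h)/K\big)^{1/4}+\sqrt{r(h+\eta)-r(h)}+K^{-1/8}/\eta\Big].$$
The function $r$ is bounded and nondecreasing. Integrating over $[0,H]$ with $\eta=K^{-1/12}$ proves the lemma. ∎

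**Proof of Theorem 1.** *Step 1: the limit of $F_n$.* By (3), all the moments of $\omega$ and $\omega'$ are bounded. Lemmas 3 and 5 then show that
$$e_n=\big|\partial_tF_n-\tfrac12r_n^2\big|$$
tends to zero in $L^1$ on bounded sets of $(t,h)$. We also have $F_n(0,h)=\Psi_n(h)$, where $\Psi_n(h)=\int_0^hQ_n$ converges locally uniformly to $\Psi(h)=\int_0^hQ$. We claim that
$$F_n(t,h)\to f(t,h):=\max_{q\ge0}\big\{\Psi(h+tq)-tq^2/2\big\}.\tag{8}$$

For the lower bound, differentiate $F_n$ along $s\mapsto(t-s,h+sq)$. Since $r_n^2/2-qr_n\ge-q^2/2$,
$$F_n(t,h)\ge\Psi_n(h+tq)-tq^2/2-\int_0^te_n(t-s,h+sq)\,ds .$$

For the upper bound, solve $x'(s)=r_n(t-s,x(s))$ with $x(0)=h$. Let $\bar q$ be the average of $x'$ on $[0,t]$; it is bounded. Differentiating along this path and using Jensen's inequality, we get
$$F_n(t,h)\le\Psi_n(h+t\bar q)-t\bar q^2/2+\int_0^te_n(t-s,x(s))\,ds .$$
As $r_n$ is nondecreasing in its second argument, the map $h\mapsto x(s)$ expands distances. In both bounds, the average of the error term over $h$ in any fixed interval therefore tends to zero. The functions $F_n$ are uniformly Lipschitz in $h$, so shrinking the interval gives (8).

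*Step 2: the mutual information.* We have $f(\kappa,0)=\max\Phi_\kappa$ and
$$I(X,X';Y)=\tfrac12\mathbb E\big[\operatorname{tr}(\epsilon R)-\log\det(I+\epsilon R)\big]-KF_n(\kappa,0).$$
The first term equals $\frac14\epsilon^2K^2Q_n(\infty)^2+O(\epsilon^3K^2\log^2K)$. This proves the first assertion.

Moreover, $\max\Phi_\kappa$ is a convex function of $1/\kappa$. It has a kink wherever the maximizer is not unique, and so there are at most countably many such $\kappa$.

*Step 3: the risk.* Suppose that the maximizer is unique, and put $q^\star=\gamma^\star/\kappa=Q(\gamma^\star)$. The envelope theorem gives
$$\partial_tf(\kappa,0)=q^{\star2}/2,\qquad\partial_h^+f(\kappa,0)=q^\star .$$
The experiment at a smaller $t$ can be simulated by shrinking $Y$ and adding noise. Hence $\mathbb E[\omega\omega']=K^{-2}\mathbb E\|\langle R\rangle\|^2$ is nondecreasing in $t$. Integrate Lemma 3 on short intervals on either side of $\kappa$ and use (8). At $(\kappa,0)$ we obtain $\mathbb E[\omega\omega']\to q^{\star2}$. By symmetry and the Cauchy–Schwarz inequality,
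$$\liminf\mathbb E\omega^2\ge q^{\star2}.\tag{9}$$

Next, $\mathbb E\omega^4=K^{-4}\mathbb E\|\langle X^{\otimes4}\rangle\|^2$ is nondecreasing in $h$. Its value at $h=0$ is at most its average over $[0,\eta]$. By Lemma 5, this average is at most $r_n(\kappa,\eta)^4+o(1)$. Furthermore,
$$r_n(\kappa,\eta)\le\frac{F_n(\kappa,2\eta)-F_n(\kappa,\eta)}\eta .$$
Letting $K\to\infty$ and then $\eta\to0$, we find $\limsup\mathbb E\omega^4\le q^{\star4}$ at $(\kappa,0)$.

Together with (9), this gives $\mathbb E(\omega^2-q^{\star2})^2\to0$. Since $\omega\ge0$, it follows that $\mathbb E\omega\to q^\star$. The Bayes risk equals $Q_n(\infty)-\mathbb E\omega$, and so it converges to $m(\gamma^\star)$. ∎

### A.2 Proofs of computational results

**Proof of Lemma 6.** We argue by induction on $k$. The number of calls is bounded. We treat a row fold $a$ at level $k\ge1$; at level $0$, only Step 3 is needed.

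*Step 1: conditioning.* Let $\alpha=1-T/V$. The induction hypothesis gives, in probability,
$$\frac{v\cdot X'}K\to\alpha q_{k-1},\qquad\frac{v^1\cdot v^2}K\to\alpha q_{k-1},\qquad\frac{\|v\|^2}K\to\alpha\Big(q_{k-1}+\frac{Q^L(\infty)-q_{k-1}}M\Big).$$
These limits are positive by Lemma 2. Thus both $\widehat\gamma$ and $\kappa(v\cdot X')^2/(K\|v\|^2)$ converge to $\gamma_k$.

Condition on $X$, $X'$ and the matrices $v^j$. With probability tending to one, the above quantities are within a deterministic $o(1)$ of their limits, $\Lambda\le\log^2K$, and every gap contains a change-point. We work on this event.

The $v^j$ were computed without the rows of $a$, and no block meets both $a$ and another row fold. The conditioning therefore does not change the law of the noise and of the block means in these rows.

*Step 2: Gaussian approximation in one window.* For a segmentation $z$ of $W$, put $\bar z=z-I/\Delta$. Replacing $\widehat S_W\cdot z$ by $\widehat S_W\cdot\bar z$ leaves $\nu_W$ unchanged. With $y=\operatorname{Vec}(Y_W)$,
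$$\widehat S_W\cdot\bar z=y^\top A_zy,\qquad A_z=\frac{v\otimes\bar z}{\sqrt2\,\|v\|}.$$
The matrix $A_z$ is symmetric with zero diagonal. It satisfies $\|A_z\|\le L$ and $\|A_z\|_{\rm op}=O(K^{-1/2})$.

Write $y=\Theta g+\xi$, where $g$ collects the standardized block means and $\xi$ is the noise. Here $\Theta\Theta^\top=\epsilon X'\otimes X_W$, so $\|\Theta\|_{\rm op}\to0$. By (F3), the two terms of $y^\top A_zy$ that involve $g$ have vanishing variance. Their total mean is
$$\frac{\epsilon\,(v\cdot X')(\bar z\cdot X_W)}{\sqrt2\,\|v\|}=\sqrt{\gamma_k}\;\bar z\cdot X_W+o(1).$$

The remaining term $\xi^\top A_z\xi$ is centered. Its covariance at $z$ and $z'$ is exactly $\bar z\cdot\bar z'$. Since $v$ is block diagonal, this term is a sum over the column windows of $O(K)$ independent variables, each with $L^4$ norm $O(K^{-1/2})$.

By Lyapunov's theorem, for any fixed $N$, the law of $(\widehat S_W\cdot\bar z_i)_{i\le N}$ is within $o(1)$, in bounded Lipschitz distance, of the law of $((\sqrt{\gamma_k}X_W+Z)\cdot\bar z_i)_{i\le N}$. This is uniform in $z_1,\dots,z_N$ and $X_W$.

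Let $\mathcal H(z)=\sqrt{\widehat\gamma}\,\widehat S_W\cdot\bar z-\widehat\gamma\|z\|^2/2$. By (F3), for large $K$ and uniformly in $z$,
$$\mathbb Ee^{\pm4\mathcal H(z)}\le C.\tag{10}$$
The conditional mean of each quantity in the lemma is the expectation of a ratio
$$\frac{\iint\varphi(z,z',X_W)\,e^{\mathcal H(z)+\mathcal H(z')}\,d\pi_L(z)\,d\pi_L(z')}{\big(\int e^{\mathcal H}d\pi_L\big)^2},\qquad0\le\varphi\le L^2 .$$
Replace $\pi_L$ by the empirical measure of $N$ independent draws from it. By (10), the numerator and the denominator change by $O(N^{-1/2})$ in $L^1$. The inverse of the denominator is bounded in $L^1$, by Jensen's inequality and (10). The expected ratio thus changes by an amount that tends to zero as $N\to\infty$, uniformly in $K$. The same holds in Model (1).

For fixed $N$, the ratio is a bounded Lipschitz function of the $\mathcal H(z_i)$, so the central limit theorem above applies. We conclude that the conditional mean equals $\phi_n(X_W)+o(1)$, uniformly in $W$. Here $\phi_n(X_W)$ is the corresponding conditional mean in Model (1) on $W$, with $\gamma=\gamma_k$.

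*Step 3: averaging over the windows.* Under our conditioning, windows that share no row block are independent. Each window shares a block with $O(\log^2K)$ others, and all the quantities are bounded by $L^2$. Each average therefore differs by $o_{\mathbb P}(1)$ from the average of $\phi_n(X_W)$.

The segmentation to the right of a forced index does not depend on the uniforms to its left. The covariances of the $\phi_n(X_W)$ thus decay geometrically with the distance between the windows. Their average is consequently $\mathbb E\phi_n(X_W)+o_{\mathbb P}(1)$.

In Model (1), the signal and the posterior draws are exchangeable. So $\mathbb E\phi_n(X_W)$ equals $LQ_n^L(\gamma_k)$ for the first four quantities, and $LQ_n^L(\infty)$ for the last one. ∎

**Proof of Theorem 7.** Fix the parameters. By Lemma 2, every subsequence has a further subsequence along which $Q_n^L$ converges, and any limit satisfies $|Q^L-Q|\le C/L$. The variables $\widehat X\cdot X/K$ and $\|\widehat X\|^2/K$ are bounded by $L$, and the windows cover a fraction $1-o(1)$ of the rows. Along such a subsequence, Lemma 6 gives
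$$\mathcal R(\widehat X)\to Q(\infty)-Q^L(\gamma_T).$$
For fixed $T$, as $V,L,M\to\infty$, the number $\gamma_T$ tends to the $T$th iterate of the map $\kappa Q$ started at $0$. This convergence is uniform over the possible limits $Q^L$. Since $Q$ is continuous and nondecreasing, these iterates increase to $\gamma^-$. Choosing $T$ first, and then $V$, $L$ and $M$, proves the risk bound.

We now count operations, for fixed parameters. The number of calls is bounded. In each call,
$$v=\frac1{M\Delta}\sum_J\mathbf 1_J\mathbf 1_J^\top,$$
where $J$ runs over the blocks of the column draws. Computing all the vectors $Y\mathbf 1_J$ costs $O(n^2)$. Adding the contribution of one block $J$ to all the matrices $\widehat S_W$ costs $O(n\Delta)$.

There are $O_{\mathbb P}(K)$ such blocks. Indeed, on the event of Step 1, Jensen's inequality and (10) give, for each segmentation $z$,
$$\mathbb E\,\nu_W(z)\le\pi_L(z)\int\mathbb Ee^{\mathcal H(z)-\mathcal H(z')}\,d\pi_L(z')\le C\pi_L(z),$$
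and a draw from $\pi_L$ has $O(1)$ blocks on average. Forming the $\widehat S_W$ thus costs $O_{\mathbb P}(Kn\Delta)=O_{\mathbb P}(n^2)$.

Finally, $\nu_W$ is a product of block weights, which are obtained from the cumulative sums of $\widehat S_W$. The forward and backward recursions give its mean and the draws in $O(\Delta^2)$ operations per window, hence $O(n\Delta)$ in total. ∎

**Proof of Corollary 8.** The quantity $K^{-1}\mathbb E\|\widehat X-\mathbb E[X\mid Y]\|^2$ is the difference between $\mathcal R(\widehat X)$ and the Bayes risk. The first claim therefore follows from Theorems 1 and 7. Theorem 7 allows the laws in (A2) to vary with $K$, so it holds uniformly over them. The Gaussian case gives the matching lower bound. ∎

**Proof of Proposition 9.** *Item 1.* The solutions of (2) lie in $[\kappa Q(0),\kappa Q(\infty)]$. By Lemma 2, the Lipschitz constant of $\kappa Q$ on this interval is at most $C\kappa$. For large $\kappa$, it is also at most $C\kappa^{-1}\log^4\kappa$. It is thus less than $1$ when $\kappa$ is small enough or large enough.

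*Item 2.* With $s=1-\rho$, we have $\mathbb EP_{ij}=s^{|i-j|}$. Hence
$$\frac{Q_n(\infty)}{Q_n(0)}=\frac{(1+s)^2}{1+s^2}+o(1)\le2+o(1).$$
It follows that $\gamma^-(2\kappa)\ge2\kappa Q(0)\ge\kappa Q(\infty)$, which proves the first claim.

If $\Delta=1$ and $\rho\ge1/2$, we may take $\beta=2$ in item 1. Inequality (5) holds with $p=\rho$, and the terms with $d=0$ vanish. So $Q$ has Lipschitz constant at most $C(1-\rho)$. When $C\kappa_2(1-\rho)<1$, uniqueness also holds for $\kappa\le\kappa_2$.

*Item 3.* Take $\Delta=1$, a large integer $D$, and $\eta=D^{-3/2}$. Let $\ell=1$ with probability $1-\eta$, and let $\ell$ be uniform on $\{2,\dots,D\}$ otherwise. Then (A1) holds with $\beta=D$.

We first bound $Q(D^{-2})$. Fix $i<j<i+D$, away from the ends of the matrix. Reveal the first change-point $a>i-D$, the last change-point $b\le i+D$, and the segmentation outside $[a,b)$. Note that $a\le i<b$. What remains is a renewal process started at $a$ and conditioned to visit $b$. With probability at least $1-2D\eta$, all its blocks are singletons. The conditional prior probability $w$ of the event $\{P_{ij}=1\}$ is therefore at most $2D\eta$.

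Let $f_z$ be the density of $S$ given the segmentation $z$. Let $f$ be the mixture of these densities under the conditional prior, and let $f_1$ be their mixture given $P_{ij}=1$. The second moment of the posterior probability of this event is $w^2\int f_1^2/f$. By joint convexity, at $\gamma=D^{-2}$,
$$\int\frac{f_1^2}f\le\max_{z,z'}\int\frac{f_z^2}{f_{z'}}=\max_{z,z'}e^{\gamma\|z-z'\|^2}\le e^4 .$$
Revealing information can only increase this second moment. Summing over the pairs gives
$$Q(D^{-2})\le1+2D\,e^4(2D\eta)^2=1+8e^4=:C_0 .$$
For $\kappa\le1/(C_0D^2)$, we deduce that $\gamma^-\le D^{-2}$, and hence $\Phi_\kappa(\gamma^-)\le C_0D^{-2}$.

On the other hand, for large $D$, we have $Q(\infty)=\mathbb E\ell^2/\mathbb E\ell\ge\sqrt D/6$, and the entropy of the segmentation per index is at most $3\eta\log D$. By (F1), the limiting mutual information per index in Model (1) is $\frac12\int_0^\gamma m$. It cannot exceed this entropy. Taking $\gamma=\kappa Q(\infty)$, we obtain
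$$\max\Phi_\kappa\ge\frac\kappa2Q(\infty)^2-6\eta\log D\ge\frac{\kappa D}{72}-6D^{-3/2}\log D .$$
For large $D$ and all $\kappa\in[1/(2C_0D^2),\,1/(C_0D^2)]$, this exceeds $C_0D^{-2}$. ∎
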